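# Regularity of Canonicalized Models under Lie Group Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A canonicalized model moves each input to a chosen representative of its orbit and then applies a base function. Tahmasebi and Jegelka (2025) characterized the base functions that make such a model $C^k$ for finite groups of symmetric matrices, and left infinite groups and equivariant outputs open. We treat both, for every proper isometric action of a Lie group and every order $k$. When the representatives fill finitely many smooth sheets, we prove that $C^k$ regularity of invariant models is decided by linear matching conditions on $k$-jets if and only if the differential of the canonicalization, taken where it is smooth, is bounded on compact sets. Every compact matrix group has such a canonicalization. For arbitrary canonicalizations and equivariant outputs, we prove a second criterion that involves only derivatives normal to the orbits. Neither criterion loses derivatives.

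## 1 INTRODUCTION

Many symmetries in machine learning are continuous. Molecules can be rotated, complex eigenvectors are defined up to a phase, and matrices are often defined up to a change of basis. Canonicalization builds such a symmetry into a model cheaply: a map $\pi$ selects one point of each orbit, and a base function $f$ is evaluated at that point (Kaba et al., 2023).

The map $\pi$ often has to be discontinuous (Dym et al., 2024), but $f\circ\pi$ may still be smooth. For finite groups of symmetric matrices, Tahmasebi and Jegelka (2025, Theorem 3) characterize $C^k$ regularity by the matching of the first $k$ derivatives of $f$ at equivalent boundary points. They suggest that a version with additional chain-rule terms should hold for infinite groups.

For a finite group, $\pi$ is piecewise an isometry. For an infinite group, its higher derivatives can be unbounded near inputs with continuous stabilizers, so the chain-rule terms need not have limits. We determine when a matching theorem nevertheless holds, and what replaces it otherwise.

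The contributions are as follows.

- **Pointwise conditions.** For schemes made of finitely many smooth sheets, matching $k$-jets characterizes $C^k$ regularity exactly when the *first* derivative of $\pi$ is locally bounded (Theorem 1). This one condition governs every order $k$.
- **Existence.** Every compact matrix group has a semialgebraic scheme with this property (Theorem 2).
- **Horizontal conditions.** For every scheme, and for equivariant as well as invariant outputs, $C^k$ regularity can be tested along geodesics normal to the orbits (Theorem 3 and Corollary 4).
- **A sharp example.** For the usual normalization of a complex phase, matching $k$-jets suffices for base functions of class $C^{2k}$, but not for those of class $C^{2k-1}$ (Proposition 5).

## 2 RELATED WORK

Canonicalization and frame averaging are studied by Kaba et al. (2023) and Puny et al. (2022). Dym et al. (2024) give obstructions to continuity, and Sverdlov et al. (2026) study generalization. The closest work is Tahmasebi and Jegelka (2025). Their smoothness theorem assumes a finite group of symmetric matrices, so every group element squares to the identity.

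Invariant $C^\infty$ functions are described by Schwarz (1975) and, for actions with a section orthogonal to all orbits, by Palais and Terng (1987). For functions of the eigenvalues of a symmetric matrix, Ball (1984) and Sylvester (1985) showed that no derivatives are lost. Eschenburg and Wang (2000) and Verdiani and Ziller (2018) give smoothness conditions for invariant tensors when generic orbits are hypersurfaces. Condition (H2) below is of their type.

Our matching condition is modeled on the formally composite functions of Glaeser (1963). In finite regularity, composite function theorems generally lose derivatives (Bierstone et al., 1996; Barbançon, 2008).

Induction over slice representations is a standard method. Functions that are polynomial along geodesics of an orbit space are discussed by Alexandrino and Lytchak (2011). The relation between focal points and shape operators used in Lemma 2 was applied to smoothness questions by Alexandrino and Radeschi (2011).

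## 3 PROBLEM STATEMENT

### 3.1 Preliminaries

Let a Lie group $G$ act smoothly, properly and isometrically on a connected Riemannian manifold $\mathcal X$. Every smooth proper action preserves some metric, so all smooth actions of compact Lie groups are included. "Smooth" means $C^\infty$, and $k\ge1$ is an integer. A function is *$k$-flat* at a point if its derivatives of orders $0,\dots,k$ vanish there.

A *scheme* is a $G$-invariant map $\pi:\mathcal X\to\mathcal X$ with $\pi(x)\in Gx$. Its image is denoted by $S$. We assume that $\pi$ sends compact sets to relatively compact sets, which is automatic if $G$ or $\overline S$ is compact. A *pose* of $x$ is an element $g_x\in G$ with $x=g_x\pi(x)$.

**Definition 1.** Let $\rho:G\to GL(W)$ be a smooth finite-dimensional real representation. Let $f:\mathcal X\to W$ be such that $f(s)$ is fixed by the stabilizer $G_s$ for every $s\in S$. The *canonicalized model* is
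$$F(x)=\rho(g_x)f(\pi(x)).$$
It is equivariant and does not depend on the choice of poses. The *invariant* case is $W=\mathbb R$ with $\rho$ trivial, where $F=f\circ\pi$.

### 3.2 From Finite to Infinite Groups

For a finite linear group, the conditions of Tahmasebi and Jegelka can be written as
$$\nabla^\ell f(x)[h^\ell]=\nabla^\ell f(gx)[(gh)^\ell]\qquad(x,gx\in\overline S,\ h\in\mathbb R^d,\ 0\le\ell\le k).\tag{1}$$
Here $[h^\ell]$ denotes evaluation on $\ell$ copies of $h$. These conditions are linear, have order $k$, and concern one orbit at a time.

> For which groups and schemes do conditions of this kind characterize $C^k$ regularity, and what is the correct criterion for the others?

Two examples show what is new for infinite groups.

**Example 1 (Unbounded differential).** Let $U(1)$ act on $\mathbb C^2$ by scalars, and make the first nonzero coordinate positive:
$$\pi(z,w)=(|z|,\,w\bar z/|z|)\quad(z\ne0),\qquad \pi(0,w)=(0,|w|).$$
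Near $z=0$ with $w\neq 0$, the differential of $\pi$ has size about $|w|/|z|$.

**Example 2 (Equivariant outputs).** Let $U(1)$ act on $\mathbb C$, with $\pi(z)=|z|$, $\rho(e^{i\theta})=e^{3i\theta}$ and $f(z)=z$. Then $F(z)=z^3/|z|^2$ is linear on every line normal to the orbits, but it is not differentiable at $0$.

## 4 MAIN RESULTS

### 4.1 Preliminaries

Let $N_x$ be the normal space of the orbit $Gx$ at $x$. Its vectors are called *horizontal*. The set $\mathcal H=\{(x,h):h\in N_x\}$ is closed in $T\mathcal X$. A geodesic that starts horizontally stays horizontal, because its velocity has constant inner product with each Killing field.

A point $x$ is *principal* if $G_x$ acts trivially on $N_x$. Principal points form a dense open set, and their orbits have a common codimension $c$ (Duistermaat and Kolk, 2000, Chapter 2). We exclude the trivial case $c=0$.

**Definition 2 (Sheeted schemes).** A scheme is *sheeted* if there are finitely many closed embedded $c$-dimensional submanifolds $\Sigma_j$ and relatively open sets $S_j\subseteq\Sigma_j$ with
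$$\bigcup_j S_j\subseteq S\subseteq\bigcup_j\overline{S_j}.$$

The set $S_j$ injects into $\mathcal X/G$, whose nonprincipal strata have dimension less than $c$. By the constant rank theorem, we may therefore replace $S_j$ by a dense open subset of principal points at which $\Sigma_j$ is transverse to the orbits. We always do so.

The map $G\times S_j\to\mathcal X$ is then a submersion, so $\pi$ is smooth on the dense open set $U=G\cdot\bigcup_jS_j$. For $s\in S_j$, the differential $d\pi_s$ is the projection onto $T_s\Sigma_j$ along the orbit. We say that $\pi$ has *bounded slope* if $\|d\pi\|$ is bounded on $U\cap A$ for every compact $A\subseteq\mathcal X$. Jumps of $\pi$ are allowed.

### 4.2 Pointwise Conditions

In this subsection models are invariant. The matching condition is the following.

> **(J)** For each orbit $O$ there is a smooth invariant function $\Phi_O$, defined near $O$, such that for every $j$ the restriction $(f-\Phi_O)|_{\Sigma_j}$ is $k$-flat on $O\cap\overline{S_j}$.

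By the slice theorem, the possible $k$-jets of $\Phi_O$ along $O=Gx$ are parametrized by the $G_x$-invariant polynomials of degree at most $k$ on $N_x$. Thus (J) is a linear condition on the $k$-jets of $f$ on $O\cap\overline S$.

**Theorem 1 (Pointwise criterion).** *Let $\pi$ be sheeted and let $k\ge1$.*

1. *If $f$ and $f\circ\pi$ are $C^k$, then (J) holds.*
2. *If $\pi$ has bounded slope, then $f\circ\pi\in C^k$ for every $f\in C^k$ satisfying (J). Moreover, for each compact $A$ there are a compact $A'$ and a constant $C$, independent of $f$, such that*
$$\|f\circ\pi\|_{C^k(A)}\le C\|f\|_{C^k(A')}.$$
3. *If $\pi$ does not have bounded slope, there is an $f\in C^k$ with $f\circ\pi\notin C^k$ that has, on each orbit, the same $k$-jets as some smooth base function whose model is smooth. In particular, $f$ satisfies (J).*

The proof is in Appendix B. Part 3 rules out every criterion that examines $k$-jets one orbit at a time. In Part 2 the proof also shows that $O\cap\overline S$ is finite, so each orbit contributes finitely many linear equations.

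**Remark 1.** Let $G$ be a finite linear group and suppose that $S$ lies in the closure of its interior. Take the single sheet $\Sigma_1=\mathbb R^d$. Then $\|d\pi\|=1$ and (J) is equivalent to (1), so we recover the earlier theorem without its symmetry assumption.

Some hypothesis on $S$ is needed for (1) to be necessary. For $G=\{\pm1\}$ and $S=([0,\infty)\setminus\{1\})\cup\{-1\}$, the value $f'(-1)$ has no effect on the model.

**Theorem 2 (Existence).** *Every compact group $G\subseteq O(d)$ has a semialgebraic sheeted scheme on $\mathbb R^d$ whose sheets are linear subspaces and for which $\sup_U\|d\pi\|<\infty$. For this scheme, every $k\ge1$ and every $f\in C^k$, the model $f\circ\pi$ is $C^k$ if and only if (J) holds.*

The proof is in Appendix C.

### 4.3 Horizontal Conditions

We now allow any scheme and any output representation. For $(x,h)\in\mathcal H$, put
$$\mathsf D^\ell F(x,h)=\frac{d^\ell}{dt^\ell}\Big|_{t=0}F(\exp_x th)$$
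whenever this derivative exists.

**Definition 3 (Twisted points).** Split $N_x=V_0\oplus V_1$ orthogonally, where $V_0$ is the subspace fixed by $G_x$. The point $x$ is *twisted* if $\dim V_1\ge2$, the group $G_x$ is transitive on the unit sphere of $V_1$, and its identity component acts nontrivially on $W$.

Invariant models have no twisted points.

**Theorem 3 (Horizontal criterion).** *An equivariant map $F:\mathcal X\to W$, and in particular a canonicalized model, is $C^k$ if and only if both of the following hold.*

- **(H1)** *$F$ is $C^k$ along each horizontal geodesic, and $\mathsf D^0F,\dots,\mathsf D^kF$ are continuous on $\mathcal H$.*
- **(H2)** *At each twisted point $x$, the maps $\mathsf D^\ell F(x,\cdot)$, $\ell\le k$, are polynomials on $N_x$.*

The proof is in Appendix D. Example 2 shows that (H2) cannot be omitted.

For the usual schemes, (H1) becomes a boundary condition on $f$. Call $\pi$ *piecewise smooth* if there is an invariant open set $U$ such that poses can be chosen smoothly near each point of $U$, and $\mathcal X\setminus U$ lies in a countable union of submanifolds of positive codimension. Semialgebraic schemes of compact matrix groups qualify, since they have semialgebraic poses.

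Let $\mathcal H_S=\{(s,h)\in\mathcal H:s\in S\cap U\}$. On this set, $\Lambda_\ell f:=\mathsf D^\ell F$ is a linear differential expression in $f$, of order at most $\ell$, given by the chain rule.

**Corollary 4 (Boundary form).** *Suppose that $\pi$ is piecewise smooth, there are no twisted points, and $f\in C^k$. Then $F\in C^k$ if and only if*

1. *$f(gx)=\rho(g)f(x)$ whenever $x,gx\in\overline S$; and*
2. *for $1\le\ell\le k$, the function $\Lambda_\ell f$ extends continuously to $\overline{\mathcal H_S}$, and*
$$\Lambda_\ell f(gx,gh)=\rho(g)\Lambda_\ell f(x,h)\quad\text{whenever }(x,h),(gx,gh)\in\overline{\mathcal H_S}.$$

The proof is in Appendix E.

## 5 EXAMPLES AND APPLICATIONS

### 5.1 Phase Invariance

The scheme of Example 1 has one sheet, $\mathbb R\times\mathbb C$, and unbounded slope. The resulting loss of derivatives can be computed exactly.

**Proposition 5.** *For this scheme and integers $m\ge k\ge1$, condition (J) implies $f\circ\pi\in C^k$ for all $f\in C^m$ if and only if $m\ge2k$.*

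The proof is in Appendix F.

Pivoting removes the loss. On $\mathbb C^n$, make the first coordinate *of largest modulus* positive. The sheets are $\Sigma_j=\{z_j\in\mathbb R\}$, and the slope is bounded because $|z|/|z_j|\le\sqrt n$ on $S_j$. By Theorem 1, a $C^k$ base function gives a $C^k$ model exactly when:

- the functions $f(z\bar z_i/|z_i|)$ and $f(z\bar z_j/|z_j|)$ have equal $k$-jets wherever $|z_i|=|z_j|=\max_a|z_a|>0$;
- the Taylor polynomials of degree $k$ of the functions $f|_{\Sigma_j}$ at $0$ are restrictions of one polynomial in the products $z_a\bar z_b$.

### 5.2 Eigenvalues

Let $O(n)$ act on symmetric matrices by conjugation, and let $\pi$ return the diagonal matrix of sorted eigenvalues. At a diagonal matrix $s$ with simple spectrum, the horizontal vectors are the diagonal matrices, and $\Lambda_\ell f(s,h)=\nabla^\ell f(s)[h^\ell]$.

Two pairs of diagonal matrices that are simultaneously conjugate differ by a permutation. Corollary 4 therefore gives exactly the conditions (1) for sorting, with no correction terms. This recovers the result of Ball and Sylvester.

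### 5.3 Point Clouds

Let $O(3)\times \mathfrak S_n$ act on $\mathbb R^{3\times n}$ with $n\ge3$. The identity component of a stabilizer is trivial, $SO(2)$ or $SO(3)$. In the last two cases $\dim V_1$ is at least $2n-2$ and $3n$, respectively, so the stabilizer is not transitive on the sphere.

Hence there are no twisted points for any output representation. Corollary 4 applies to scalar, vector and tensor outputs under every semialgebraic scheme, including principal-axis alignment followed by sorting.

## 6 CONCLUSION AND FUTURE DIRECTIONS

For sheeted schemes, bounded slope is exactly the condition under which the finite-group matching theorem extends to Lie groups. It can be achieved for every compact matrix group. For other schemes, and for equivariant outputs, horizontal derivatives still give an exact criterion.

Our construction does not control the number of sheets, and the constant in Theorem 1 is not explicit. Bounding both for specific groups would show how costly the conditions are to enforce in training.

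# Supplementary Materials

## A Slices and Gluing

Fix $p\in\mathcal X$. Put $K=G_p$, a compact group with Lie algebra $\mathfrak k$, and write $V=N_p=V_0\oplus V_1$ as in Definition 3.

The slice theorem (Palais, 1961) states that, for a small ball $B_0\subseteq V$ about $0$, the map $[g,x]\mapsto g\exp_px$ is a diffeomorphism from $G\times_KB_0$ onto an invariant neighborhood of $p$, called a *tube*. The stabilizer of $\exp_px$ is $K_x$. The orbits of $x$ and $\exp_px$ have the same codimension, and one is principal exactly when the other is.

Choose a complement $\mathfrak m$ of $\mathfrak k$ in the Lie algebra of $G$. Each $z$ near $p$ can be written uniquely as
$$z=a(z)\exp_p\sigma(z),$$
with $a(z)\in\exp\mathfrak m$ near the identity. The maps $a$ and $\sigma$ are smooth, and $d\sigma_p$ is the orthogonal projection onto $V$. Since $\sigma$ sends $G$-orbits into $K$-orbits, near $p$ we have
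$$\eta\text{ horizontal at }\sigma(z)\quad\Longrightarrow\quad d\sigma_z^*\eta\in N_z\ \text{ and }\ |d\sigma_z^*\eta|\ge|\eta|/2.\tag{2}$$
Equivariant maps $\Phi$ on the tube correspond bijectively to $K$-equivariant maps $\phi=\Phi\circ\exp_p$ on $B_0$. They have the same regularity, because
$$\Phi(z)=\rho(a(z))\phi(\sigma(z)).\tag{3}$$

In inductions, compact Lie groups are ordered first by dimension and then by number of components. If $x\notin V_0$, then $K_x$ precedes $K$. Dilations of $V$ and translations by $V_0$ commute with $K$, so they preserve principal points and horizontal directions.

We use two elementary facts about functions on an open subset of a Euclidean space.

**(G1)** Suppose finitely many relatively closed sets cover the domain, a $C^k$ function is given near each of them, and the $k$-jets agree on overlaps. Then the glued function is $C^k$ and has these jets. Indeed, every point close enough to $x$ lies in a member of the cover that contains $x$. So each glued derivative is continuous at $x$, and for orders below $k$ it has the next one as its derivative.

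**(G2)** Suppose a continuous function is $C^k$ off a proper linear subspace and its derivatives up to order $k$ extend continuously. Then it is $C^k$. To see this, choose a basis with no vector in the subspace. Each coordinate line meets the subspace at most once, and the mean value theorem applies along it.

## B Proof of Theorem 1

We first isolate a set of hypotheses that survives both rescaling and passage to a slice.

Let a compact Lie group $K$ act orthogonally on $V$, with principal orbits of codimension $c$. Let $u$ be an invariant function on an invariant open set $\Omega\subseteq V$, and let $L\ge1$. A *piece* $(B,E,\iota,\varphi)$ consists of a bounded convex open set $B\subseteq\mathbb R^c$, a compact set $E\subseteq B$, a smooth map $\iota:B\to V$, and a function $\varphi\in C^k(B)$ with $\nabla^k\varphi$ uniformly continuous.

An *$(m,L)$-system* for $u$ is a list of at most $m$ pieces with the following properties.

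- **(S1)** $|\nabla^i\iota|\le L$ for $1\le i\le k+1$, and $|\iota(b)-\iota(b')|\ge|b-b'|/L$.
- **(S2)** The sets $K\iota(E)$ cover $\Omega$.
- **(S3)** Each point of $E$ is a limit of points $b\in B$ such that $\iota(b)$ is principal and $|d\iota_b^*\eta|\ge|\eta|/L$ for all $\eta\in N_{\iota(b)}$.
- **(S4)** For each orbit $O\subseteq\Omega$ there is a smooth invariant $\Phi_O$ near $O$, equal to $u$ on $O$, such that for every piece $\varphi-\Phi_O\circ\iota$ is $k$-flat on $E\cap\iota^{-1}(O)$.

The *oscillation* $\varepsilon$ of the system is the supremum of $|\nabla^k\varphi(b)-\nabla^k\varphi(b')|$ over all pieces and all $b,b'\in B$. We measure jets at scale $t$ by
$$|v|_{x,t}=\sum_{i=0}^kt^{i-k}|\nabla^iv(x)|,$$
which is nonincreasing in $t$.

Let $Y$ be a compact set of principal points. If $b\in E$, $\iota(b)\in Y$, and $v$ is invariant and $C^k$ near $\iota(b)$, then
$$C^{-1}|v|_{\iota(b),1}\le|v\circ\iota|_{b,1}\le C|v|_{\iota(b),1},\tag{4}$$
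where $C$ depends only on the action, $Y$, $L$ and $k$.

To prove (4), cover $Y$ by finitely many slice charts at principal points. In each chart $v=\bar v\circ\sigma$, with $\sigma$ a submersion to $\mathbb R^c$. The spaces $N_x$ vary continuously there, so the inequality in (S3) holds at $b$ itself. By (2) and (S1), $\sigma\circ\iota$ is a local diffeomorphism at $b$. Its derivatives and those of its inverse are bounded up to order $k$ at that point, and the chain rule gives (4).

**Lemma 1.** *Fix $K,V,\Omega,m,L,k$ and $p\in\Omega$. There are a neighborhood $\Omega_0$ of $p$, a compact set $Y\subseteq\Omega$ of principal points, and a constant $C$ with the following property. Every $u$ with an $(m,L)$-system is $C^k$ on $\Omega_0$ and near $Y$, has there the same $k$-jets as the functions $\Phi_O$, and satisfies*
$$\|u\|_{C^k(\Omega_0)}\le C\Big(\varepsilon+\max_{x\in Y}|u|_{x,1}\Big).\tag{5}$$

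*Proof.* We use induction on $K_p$, for all actions and parameters at once. Constants do not depend on $u$ or on the system.

**Step 1: Reduction to a fixed point.** Take $\delta>0$ small, and cover $Kp$ by finitely many balls $gB(p,\delta/2)$ with $g\in K$. For each such $g$ and each piece, let
$$E'=E\cap\iota^{-1}\big(g\overline B(p,\delta)\big).$$
This set has diameter at most $2L\delta$. If it is nonempty, choose $b\in E'$ and define
$$B'=B\cap B(b,3L\delta),\qquad \iota'=\sigma\circ g^{-1}\circ\iota:B'\to N_p,$$
keeping the function $\varphi$.

By (2), condition (S3) holds for the action of $K_p$, with constant $2L$. It bounds $d\iota'^*$ from below on a $c$-dimensional space. Hence all $c$ singular values of $d\iota'_b$ are at least $1/(2L)$. The second derivatives of $\iota'$ are bounded, so (S1) holds with a new constant once $\delta$ is small in terms of $L$ and the slice chart.

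Conditions (S2) and (S4) pass to the ball of radius $\delta/2$ in $N_p$ by the slice theorem. We obtain an $(m',L')$-system on this ball, with no larger oscillation and with $m',L'$ independent of the original system.

By (3), we may thus assume that $p=0$, $K=K_p$, and $\Omega=\{|x|<4r_1\}$ with $r_1\le1$.

**Step 2: Principal points.** Suppose $K$ acts trivially. Then each $\iota$ is a diffeomorphism onto an open set. By (S4), the functions $\varphi\circ\iota^{-1}$ have matching jets on the closed cover formed by the sets $\iota(E)\cap\Omega$. Fact (G1) gives the regularity and the jets, and (5) holds with $Y=\overline{\Omega_0}$ for a small ball $\Omega_0$.

From now on $V_1\ne0$. By induction, $u$ is $C^k$ on $\Omega\setminus V_0$ and has the prescribed jets there.

Let $\mathbb S$ be the unit sphere of $V_1$, and let $\Omega'$ be its open $\frac12$-neighborhood in $V$. Induction and compactness give a nonempty compact invariant set $Y'\subseteq\Omega'$ of principal points such that
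$$\max_{x\in\mathbb S}|v|_{x,1}\le C\Big(\varepsilon_v+\max_{x\in Y'}|v|_{x,1}\Big)\tag{6}$$
for every $v$ with an $(m,L)$-system on $\Omega'$ of oscillation $\varepsilon_v$.

**Step 3: Propagation along a ray.** Let $y\in V_0$ with $|y|\le r_1$, and let $0<r\le r_1$. Let $T_y$ be the Taylor polynomial of degree $k$ of $\Phi_{\{y\}}$ at $y$. It is invariant. Fix a norm on polynomials of degree at most $k$, and put
$$u_y=u-T_y,\qquad \varphi_y=\varphi-T_y\circ\iota,\qquad \omega_y(r)=\omega(r)+r\|T_y\|.$$
Here $\omega(r)$ is the largest oscillation of the functions $\nabla^k\varphi$ on sets of diameter at most $10Lr$. Thus $\omega(r)\le\varepsilon$, and $\omega(r)\to0$ as $r\to0$. If $|\iota(b)-y|\le2r$, then (S1) shows that $\nabla^k\varphi_y$ oscillates by at most $C\omega_y(r)$ on $B\cap B(b,5Lr)$.

We claim that
$$|u_y|_{y+rw,r}\le C\omega_y(r)\qquad(w\in Y').\tag{7}$$

Put $e(t)=|u_y|_{y+tw,t}$ for $0<t\le r$, and $e(0)=0$. Suppose $b\in E$ and $\iota(b)\in K(y+tw)$. If $t=0$, then $\varphi_y$ is $k$-flat at $b$ by (S4). If $t>0$, the rescaled map $\beta\mapsto(\iota(b+t\beta)-y)/t$ satisfies (S1) and (S3) with the same $L$, and sends $0$ into $Y'$. Hence (4) gives
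$$C^{-1}e(t)\le|\varphi_y|_{b,t}\le Ce(t).$$

Each piece defines a closed set $I=\{t\in[0,r]:y+tw\in K\iota(E)\}$. Suppose $t<t'$ lie in the same $I$, with corresponding points $b,b'\in E$. Then $|b-b'|\le3Lt'$, and Taylor's formula on the convex set $B$ gives
$$|\varphi_y|_{b',t'}\le C\big(|\varphi_y|_{b,t'}+\omega_y(r)\big).$$
Using monotonicity in the scale if $t>0$, and flatness if $t=0$, we get
$$e(t')\le C\big(e(t)+\omega_y(r)\big).\tag{8}$$

The sets $I$ cover $[0,r]$. Start at $t_0=0$, and let $t_{i+1}$ be the largest element of any set $I$ containing $t_i$. Since the cover is finite and closed, $t_{i+1}>t_i$ unless $t_i=r$. No set is used twice, so $r$ is reached in at most $m$ steps. Iterating (8) proves (7).

**Step 4: Conclusion.** Consider $v(x)=r^{-k}u_y(y+rx)$ on $\Omega'$. In each piece, replace $E$ by $E\cap\iota^{-1}(\overline B(y,2r))$, and discard the piece if this set is empty. Otherwise choose $b$ in it, restrict to $B\cap B(b,5Lr)$, and rescale to
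$$\beta\mapsto(\iota(b+r\beta)-y)/r,\qquad\beta\mapsto r^{-k}\varphi_y(b+r\beta).$$
This is an $(m,L)$-system for $v$ with oscillation at most $C\omega_y(r)$. By (6) and (7),
$$|u-T_y|_{y+z,r}\le C\omega_y(r)\qquad(z\in V_1,\ |z|=r).\tag{9}$$

It remains to bound $T_y$. Fix $w\in Y'$. A polynomial of degree at most $k$ is controlled by its $k$-jet at any point of $\Omega$, so (7) gives
$$\|T_y\|\le C\big(|u|_{y+rw,1}+\varepsilon+r\|T_y\|\big).$$
Choose $r=r_0$ so small that the last term can be absorbed. Then $\|T_y\|$ is bounded by the right side of (5), with $Y=\{y+r_0w:y\in V_0,\ |y|\le r_1\}$.

In particular $\omega_y(r)\to0$ uniformly in $y$. By (9), for $i\le k$,
$$\nabla^iu(y+z)\longrightarrow\nabla^iT_y(y)\qquad(z\to0\text{ in }V_1\setminus\{0\}),$$
uniformly in $y$. The limits are therefore continuous in $y$. Since $u(y)=T_y(y)$, fact (G2) shows that $u$ is $C^k$, with the prescribed jets, on $\Omega_0=\{y+z:|y|<r_1,\ |z|<r_0\}$. Inequality (9) and the bound on $T_y$ give (5). $\square$

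*Proof of Theorem 1.*

**Part 1.** Suppose $F=f\circ\pi$ is $C^k$, and let $O=Gp$. The Taylor polynomial of degree $k$ of $F\circ\exp_p|_{N_p}$ is $G_p$-invariant. By (3), it defines a smooth invariant $\Phi_O$ with the same $k$-jets as $F$ on $O$. The $C^k$ function $(f-F)|_{\Sigma_j}$ vanishes on the open set $S_j$, so it is $k$-flat on $\overline{S_j}$. This proves (J).

**Part 2.** Fix $p$ and a compact neighborhood $A$ of $p$ inside the domain of $\sigma$. The set $\overline{\pi(A)}$ is compact, and it lies in $GA$, which is closed by properness.

For $s\in\overline{\pi(A)}\cap\overline{S_j}$, choose $g$ with $g^{-1}s\in A$ and a parametrization $\psi$ of $\Sigma_j$ near $s$. Put
$$\iota=\sigma\circ g^{-1}\circ\psi,\qquad\varphi=f\circ\psi.$$
Let $E$ be the intersection of $\psi^{-1}(\overline{S_j})$ with a small closed ball about $\psi^{-1}(s)$.

At $s'\in S_j$, let $P$ be the orthogonal projection onto $T_{s'}\Sigma_j$. Every $\eta\in N_{s'}$ satisfies $\eta=d\pi_{s'}^*P\eta$, and hence $|\eta|\le\|d\pi_{s'}\|\,|P\eta|$. Bounded slope and (2) therefore give (S3). As in Step 1, $\iota$ is an immersion at $\psi^{-1}(s)$, so (S1) holds after shrinking.

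By compactness, finitely many such pieces cover all the sets $\overline{\pi(A)}\cap\overline{S_j}$. They satisfy (S2) on a ball about $0$ in $N_p$, and (J) gives (S4) for $u=F\circ\exp_p$. By Lemma 1, $F$ is $C^k$ near $p$.

Only the functions $\varphi$ depend on $f$. By (4), both terms on the right of (5) are bounded by a constant times the $C^k$ norm of $f$ on a fixed compact set. This proves the estimate. Finally, $Gp\cap\overline S\subseteq\overline{\pi(A)}$, and each $\iota$ is injective and so takes the value $0$ at most once. Hence $Gp\cap\overline S$ is finite.

**Part 3.** The function $\|d\pi\|$ is invariant. So there are $s_n\in\bigcup_jS_j$ with $s_n\to s$ and $\|d\pi_{s_n}\|\to\infty$. Necessarily $s\notin U$, and we may take the $s_n$ distinct.

In a chart about $s$, choose unit vectors $h_n,e_n$ with $d\pi_{s_n}h_n=\lambda_ne_n$ and $\lambda_n\to\infty$. Choose disjoint closed balls $\overline B(s_n,\delta_n)\subseteq U$ with $\delta_n\le|s_n-s|/2$. Let $\beta$ be a smooth bump function supported in the unit ball and equal to $1$ near $0$. Define
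$$f(x)=\sum_n\lambda_n^{-k/2}\,\beta\Big(\frac{x-s_n}{\delta_n}\Big)\langle x-s_n,e_n\rangle^k.$$
The $i$-th derivative of the $n$-th term is $O(\lambda_n^{-k/2}\delta_n^{k-i})$. Thus $f$ is $C^k$, smooth away from $s$, and $k$-flat outside $U$. However,
$$\nabla^k(f\circ\pi)(s_n)[h_n^k]=k!\,\lambda_n^{k/2}\to\infty,$$
so $f\circ\pi\notin C^k$.

On an orbit outside $U$, the function $f$ has the $k$-jets of the zero function. Near an orbit inside $U$, it equals $\chi f$, where $\chi$ is a smooth invariant cutoff supported in $U$. Both $\chi f$ and its model $\chi\cdot(f\circ\pi)$ are smooth. $\square$

## C Proof of Theorem 2

*Proof.* We first prove the following claim. For every orthogonal action of a compact Lie group $K$ on $V$, there are a constant $L$ and finitely many $c$-dimensional subspaces $\Sigma_j$, with orthogonal projections $P_j$, such that each principal orbit contains a point $s$ of some $\Sigma_j$ with
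$$|P_j\eta|>|\eta|/L\qquad(0\ne\eta\in N_s).\tag{10}$$

We use induction on $K$. For a trivial action take $\Sigma_1=V$. Otherwise, let $V_0$ be the fixed subspace and let $p$ be a unit vector orthogonal to it. Then $N_p\supseteq\mathbb Rp+V_0$, and $K_p$ precedes $K$.

Let $B_p$ be a small ball about $p$ in $N_p$, and let $Q$ be the orthogonal projection onto $N_p$. Since $\mathcal H$ is closed, we may assume $|Q\eta|\ge|\eta|/2$ for all $x\in B_p$ and $\eta\in N_x$. The same then holds on the $K_p$-invariant set
$$D_p=V_0+\mathbb R_{>0}B_p\subseteq N_p.$$
A point of $D_p$ is principal for $K$ exactly when it is principal for $K_p$. Also $Q\eta$ is $K_p$-horizontal at $x$, because $\mathfrak k_px\subseteq N_p$.

By induction, the subspaces for $K_p$ on $N_p$ give (10), with twice their constant, for all principal orbits meeting $D_p$. By compactness of the unit sphere of $V_0^\perp$, finitely many sets $D_p$ meet all orbits outside $V_0$. These include all principal orbits, so the claim follows.

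Apply the claim to $G$. Compact matrix groups are real algebraic. Hence the set $O_j$ of principal points of $\Sigma_j$ satisfying (10) is semialgebraic and relatively open. Every semialgebraic equivalence relation has a semialgebraic set of representatives (van den Dries, 1998, Chapter 6). Choose such a set $R\subseteq\bigcup_jO_j$ for the principal orbits, and let $S_j$ be the interior of $R\cap O_j$ in $\Sigma_j$.

The remainder $R\setminus\bigcup_jS_j$ has dimension less than $c$, so $U=G\cdot\bigcup_jS_j$ is dense. Since $G$ is compact, each orbit outside $U$ meets $\bigcup_j\overline{S_j}$. Choose the representatives of these orbits there, again semialgebraically.

The resulting scheme is sheeted. For $s\in S_j$ and any $\zeta$, the vector $\eta=d\pi_s^*\zeta$ is horizontal and satisfies $P_j\eta=P_j\zeta$. Thus (10) gives $\|d\pi_s\|\le L$. Theorem 1 completes the proof. $\square$

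## D Proof of Theorem 3

The following lemma explains why (H2) is needed only at twisted points.

**Lemma 2.** *Let a compact Lie group $K$ act orthogonally on $V=V_0\oplus V_1$, and suppose the origin is not twisted. Let $P:V\to W$ be continuous, equivariant, positively homogeneous of degree $\ell$, and smooth off $V_0$. If $P$ is a polynomial of degree at most $\ell$ on each horizontal line, then $P$ is a polynomial.*

*Proof.* Directions in $V_0$ are horizontal everywhere. Interpolation therefore gives
$$P(y+z)=\sum_{|\alpha|\le\ell}y^\alpha Q_\alpha(z)\qquad(y\in V_0,\ z\in V_1),$$
where each $Q_\alpha$ is a fixed linear combination of maps $z\mapsto P(y_i+z)$. Each $Q=Q_\alpha$ is continuous, equivariant, smooth off $0$, and homogeneous of degree $e=\ell-|\alpha|$. It is a polynomial of degree at most $\ell$ on horizontal lines in $V_1$. It suffices to show that $Q$ is a polynomial.

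This is immediate if $\dim V_1\le1$. Suppose next that $\dim V_1\ge2$ and $K$ is transitive on the unit sphere. The identity component of $K$ is then also transitive, and it acts trivially on $W$. Hence $Q(z)=|z|^ew_0$. Restricting to a line through $0$ shows that $e$ is even or $w_0=0$.

In the remaining case, each orbit $O=Kx$ with $x\ne0$ has codimension at least two in $V_1$. Choose a nonzero horizontal vector $\eta\in V_1$ with $\eta\perp x$. Parametrize the normal bundle of $O$ in $V_1$ near $(x,\eta)$ by $b\mapsto(x(b),\eta(b))$, keeping the two vectors linearly independent. The lines
$$\Gamma_t(b)=x(b)+t\eta(b)$$
are horizontal and avoid $0$. The Weingarten formula gives
$$J(b,t):=\det\partial_b\Gamma_t=\lambda(b)\,t^{\operatorname{codim}O}\det(I-tA_b),$$
where $\lambda(b)\ne0$ and $A_b$ is the shape operator of $O$ in direction $\eta(b)$. Since $A_b$ is symmetric, all roots of $J(b,\cdot)$ are real.

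By interpolation, $Q(\Gamma_t(b))$ is a polynomial in $t$ with coefficients smooth in $b$. By the chain rule, Cramer's rule and induction on $|\gamma|$, the same is true of
$$J(b,t)^{2|\gamma|}\,(\partial^\gamma Q)(\Gamma_t(b)).$$
Consequently $t\mapsto\partial^\gamma Q(x+t\eta)$ is a rational function with no nonreal poles. It is continuous on $\mathbb R$, so it is a polynomial.

For $|\gamma|=e+1$, the map $\partial^\gamma Q$ is homogeneous of degree $-1$. This polynomial then tends to $0$ at infinity, so it vanishes. Thus $\nabla^{e+1}Q=0$ on the connected set $V_1\setminus\{0\}$, and $Q$ is a polynomial. $\square$

*Proof of Theorem 3.*

**Part 1 ($\Longrightarrow$).** If $F$ is $C^k$, then $\mathsf D^\ell F(x,h)=\nabla^\ell(F\circ\exp_x)(0)[h^\ell]$. This gives (H1) and (H2).

**Part 2 ($\Longleftarrow$).** We show that $F$ is $C^k$ near $p$ by induction on $K=G_p$, for all actions, outputs and orders at once. Use the notation of Appendix A and put $u=F\circ\exp_p$. By induction, $u$ is $C^k$ off $V_0$, and the theorem holds for the linear action of $K$ on $V\setminus V_0$.

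For small $x\in V$ and $\eta\perp\mathfrak kx$, let $h(x,\eta)=d\sigma^*_{\exp_px}\eta$. This vector is horizontal by (2), and $d\sigma\,h(x,\eta)=\eta+O(|x||\eta|)$. If $\phi$ in (3) is $C^j$ near $x$ and $|\eta|\le1$, the chain rule gives
$$\big|\mathsf D^j\Phi(\exp_px,h(x,\eta))-\nabla^j\phi(x)[\eta^j]\big|\le C_1|x|\,|\nabla^j\phi(x)|+C_1\sum_{i<j}|\nabla^i\phi(x)|.\tag{11}$$

**Step 1: The maps $P_\ell=\mathsf D^\ell F(p,\cdot)$ are polynomials.** At a twisted point this is (H2). Otherwise we use induction on $\ell$, the case $\ell=0$ being clear.

Subtract from $F$ the smooth equivariant map on the tube that corresponds to $\sum_{j<\ell}P_j/j!$, and call the difference $R$. Taylor's formula along radial geodesics and (H1) give
$$R(\exp_px)=P_\ell(x)/\ell!+o(|x|^\ell).$$
Fix $x\in V$ and $\eta\perp\mathfrak kx$. Let $\gamma_r$ be the geodesic with initial data $(\exp_prx,h(rx,\eta))$, and put $\psi_r(t)=r^{-\ell}R(\gamma_r(rt))$. We have $\sigma(\gamma_r(rt))=r(x+t\eta)+O(r^2)$. As $r\to0$, equation (3) and (H1) therefore give
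$$\psi_r(t)\to P_\ell(x+t\eta)/\ell!,\qquad \psi_r^{(\ell)}(t)=\mathsf D^\ell R(\gamma_r(rt),\dot\gamma_r(rt))\to P_\ell(\eta),$$
uniformly for bounded $t$. Hence the convergence holds in $C^\ell$, and $P_\ell$ is a polynomial of degree at most $\ell$ on every horizontal line.

The horizontal derivatives of $P_\ell$ are fixed linear combinations of the values $P_\ell(x+i\eta)$, $0\le i\le\ell$. So $P_\ell$ satisfies (H1) for every order.

For $x\notin V_0$, the map $R$ is $C^k$ near $\exp_prx$. Thus $\psi_r^{(j)}(0)$ is a polynomial of degree at most $j$ in $\eta$ for $j\le\ell$, and so is its limit. The higher horizontal derivatives of $P_\ell$ vanish. Hence $P_\ell$ also satisfies (H2) on $V\setminus V_0$. By induction it is smooth there, and Lemma 2 shows that it is a polynomial.

The same argument applies at each point $q=\exp_py$ with $y\in V_0$ small, since $G_q=K$.

**Step 2: Uniform expansions along $V_0$.** Restrict $y$ to a small closed ball in $V_0$. Every $\eta\in V$ is horizontal at $y$. By (H1),
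$$F(\exp_qh(y,\eta))=\sum_{\ell\le k}\frac1{\ell!}\mathsf D^\ell F(q,h(y,\eta))+o(|\eta|^k),$$
uniformly in $y$. By Step 1 the sum is a polynomial in $\eta$, and its coefficients are continuous in $y$.

The maps $\eta\mapsto\sigma(\exp_qh(y,\eta))$ form a smooth family of local diffeomorphisms sending $0$ to $y$. Inverting them and using (3), we obtain
$$u(x)=T_y(x)+o(|x-y|^k),\tag{12}$$
uniformly in $y$. Here $T_y$ is a polynomial of degree at most $k$ that depends continuously on $y$. It is unique, and therefore $K$-equivariant.

If $V_1=0$, convolve (12) with a mollifier at scale $r$. For $i\le k$, the $i$-th derivative of the mollified function at $y$ converges uniformly to $\nabla^iT_y(y)$ as $r\to 0$. Hence $u$ is $C^k$ near $0$. Assume from now on that $V_1\ne0$.

**Step 3: An estimate away from $V_0$.** Let $A\subseteq V\setminus V_0$ be compact and invariant, and let $1\le j\le k$. Consider the equivariant maps $v:V\to W$ that are supported in $A$, satisfy (H1) to order $j$, and have all $\mathsf D^iv(x,\cdot)$ polynomial for $i\le j$. They form a Banach space under the norm
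$$\max_{i\le j}\ \sup\{|\mathsf D^iv(x,\eta)|:\eta\perp\mathfrak kx,\ |\eta|\le1\}.$$
By induction, these are exactly the equivariant $C^j$ maps supported in $A$. The open mapping theorem shows that this norm is equivalent to the $C^j$ norm.

Apply this to $\chi v$, where $\chi\ge0$ is a smooth invariant cutoff supported in $A$, and $v$ is equivariant and $C^j$ near $A$. The Leibniz rule gives
$$\sup\chi|\nabla^jv|\le C_2\sup_{\eta\perp\mathfrak kx,\ |\eta|\le1}\chi(x)\big|\nabla^jv(x)[\eta^j]\big|+C_2\|v\|_{C^{j-1}(A)}.\tag{13}$$

**Step 4: Rescaling.** Let $R_y$ be the equivariant map on the tube that corresponds to $u-T_y$. By (12), $R_y(z)=o(\operatorname{dist}(z,q)^k)$, so $\mathsf D^kR_y(q,\cdot)=0$.

The function $\mathsf D^kR_y(z,h)$ is jointly continuous in $y$ and $(z,h)$, and $\mathcal H$ is closed. By compactness, it tends to $0$ as $\operatorname{dist}(z,q)\to0$, uniformly in $y$ and in bounded $h$. Along horizontal geodesics, apply the one-variable inequality
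$$|\psi^{(j)}(0)|\le C\Big(r^{-j}\sup_{[-r,r]}|\psi|+r^{k-j}\sup_{[-r,r]}|\psi^{(k)}|\Big).$$
For $j\le k$, $\operatorname{dist}(z,q)=O(r)$ and bounded horizontal $h$, this gives
$$\mathsf D^jR_y(z,h)=o(r^{k-j}).\tag{14}$$

Choose compact invariant neighborhoods $A_0\supseteq\dots\supseteq A_k$ of the unit sphere of $V_1$ in $V\setminus V_0$, each in the interior of the previous one. Choose invariant cutoffs $\chi_j$ supported in $A_{j-1}$ and equal to $1$ on $A_j$, and let $C_2$ serve in (13) for all of them. Restrict to $|y|\le\delta$, where $C_1C_2\delta<1/4$, and put
$$v_{y,r}(x)=r^{-k}(u-T_y)(y+rx).$$

We claim that $\|v_{y,r}\|_{C^j(A_j)}\to0$ as $r\to0$, uniformly in $y$, for each $j\le k$. For $j=0$ this is (12). Suppose it holds for $j-1$. Apply (11) to $R_y$ at $y+rx$, multiply by $r^{j-k}$, and use (14). For $x\in A_{j-1}$ and horizontal $\eta$ with $|\eta|\le1$, we get
$$\big|\nabla^jv_{y,r}(x)[\eta^j]\big|\le C_1|y+rx|\,|\nabla^jv_{y,r}(x)|+o(1).$$
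For small $r$, inequality (13) now yields
$$\sup\chi_j|\nabla^jv_{y,r}|\le\tfrac12\sup\chi_j|\nabla^jv_{y,r}|+o(1).$$
The supremum is finite because $u$ is $C^k$ off $V_0$. This proves the claim.

Taking $r=|z|$ for $z\in V_1\setminus\{0\}$, we conclude that
$$\nabla^j(u-T_y)(y+z)=o(|z|^{k-j})\qquad(j\le k),$$
uniformly in $y$. So $\nabla^ju$ extends continuously across $V_0$, with values $\nabla^jT_y(y)$. By (G2), $u$ is $C^k$ near $0$, and by (3), $F$ is $C^k$ near $p$. $\square$

## E Proof of Corollary 4

*Proof.* **Part 1 ($\Longrightarrow$).** If $F$ is $C^k$, then $F=f$ on $\overline S$, and $\mathsf D^\ell F$ provides the required extension of $\Lambda_\ell f$.

**Part 2 ($\Longleftarrow$).** Suppose $g_ns_n\to x$ with $s_n\in\overline S$. For a compact neighborhood $A$ of $x$, the points $s_n$ eventually lie in the compact set $\overline{\pi(A)}$. By properness, $(g_n,s_n)$ has a convergent subsequence.

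Together with condition 1, this shows that $F$ is continuous. It also shows that $G\cdot\overline{\mathcal H_S}$ is closed. By condition 2, $\Lambda_\ell f$ extends to a continuous equivariant map $E_\ell$ on this set. Put $E_0(x,h)=F(x)$. Over $U$ we have $E_\ell=\mathsf D^\ell F$.

Fix $p$ and a unit vector $h\in N_p$. A thin tube about $Gp$, with $Gp$ removed, projects smoothly to the unit normal bundle of $Gp$. This bundle has dimension $\dim\mathcal X-1$, and the fibers of the projection are radial geodesics. Apply Sard's theorem to the restrictions of the projection to the submanifolds covering $\mathcal X\setminus U$. Almost every radial geodesic then meets $\mathcal X\setminus U$ in a countable set.

Choose unit normal vectors $(p_n,h_n)\to(p,h)$ such that this holds for both $h_n$ and $-h_n$. Let $\gamma_n(t)=\exp_{p_n}th_n$ on a fixed small interval about $0$. By closedness, the continuous functions $E_\ell(\gamma_n,\dot\gamma_n)$ are defined on the whole interval. For $\ell<k$,
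$$\frac d{dt}E_\ell(\gamma_n,\dot\gamma_n)=E_{\ell+1}(\gamma_n,\dot\gamma_n)$$
outside a countable set, and hence everywhere.

Integrate and let $n\to\infty$. It follows that $(p,h)\in G\cdot\overline{\mathcal H_S}$, that $F$ is $C^k$ along $\exp_pth$ near $t=0$, and that $\mathsf D^\ell F(p,h)=E_\ell(p,h)$. By homogeneity in $h$, condition (H1) holds. Theorem 3 finishes the proof. $\square$

## F Proof of Proposition 5

*Proof.* **Part 1 ($m\ge2k$).** On the sheet $\mathbb R\times\mathbb C$, Taylor's formula in the first variable gives
$$f(r,w)=\sum_{j\le k}r^ja_j(w)+R(r,w),$$
with $a_j\in C^k$. Since $\partial_w^\beta f\in C^k$ for $|\beta|\le k$, we have $\partial_r^a\partial_w^\beta R=o(r^{k-a})$ for $a+|\beta|\le k$, locally uniformly in $w$.

Let $O$ be the orbit of $(0,w)$. By (J), $a_j(e^{i\theta}w)$ is the coefficient of $r^j$ in the expansion of $\Phi_O(re^{-i\theta},w)$. It is therefore a combination of the functions $e^{in\theta}$ with $n\in\{-j,-j+2,\dots,j\}$.

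Write $a_j=\sum_na_{jn}$ for this Fourier decomposition, so that $a_{jn}\in C^k$ and $a_{jn}(e^{i\theta}w)=e^{in\theta}a_{jn}(w)$. The term $r^ja_{jn}$ contributes the $C^k$ function
$$z^{(j-n)/2}\,\bar z^{(j+n)/2}\,a_{jn}(w)$$
to the model.

By the chain rule, a derivative of order $i\le k$ of $R(|z|,w\bar z/|z|)$ is a sum of terms $\partial_r^a\partial_w^\beta R\cdot O(|z|^{a-i})$. It is therefore $o(|z|^{k-i})$. Fact (G2) gives $f\circ\pi\in C^k$.

**Part 2 ($m<2k$).** Let $r_n=2^{-n}$. Let $\beta$ be a smooth function on $\mathbb C^2$ supported in the ball of radius $1/4$, with $\beta(0)=1$. Put
$$f(z,w)=\sum_{n\ge1}r_n^{2k}\,\beta\Big(\frac{z-r_n}{r_n},\frac{w-1}{r_n}\Big).$$
The supports are disjoint. The function $f$ is $C^{2k-1}$, smooth for $z\ne0$, and $(2k-1)$-flat on $z=0$. It satisfies (J), by the same argument as in Part 3 of Theorem 1.

The model satisfies $F(r_n,1)=r_n^{2k}$. It vanishes near the point $(r_ne^{-ir_n},1)$, which is within distance $r_n^2$ of $(r_n,1)$. If $F$ were $C^k$, Taylor's formula and the uniform continuity of $\nabla^kF$ on compact sets would give $F(r_n,1)=o(r_n^{2k})$. This is a contradiction. $\square$
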